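# The Oracle Complexity of Local Linear Minimization with a Fixed Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Broximal Gradient Descent (BroxGD) accesses a closed convex set $\mathcal X$ by minimizing linear functions over $\mathcal X\cap\mathbb B(x,t)$. Kolzenburg and Richtárik (2026) showed that, under quadratic growth, their short-step variant has error $O(Lt^2/k)$ when the radius $t$ is held fixed. We determine what the best method can do with that one radius.

For an $L$-smooth convex objective with initial distance at most $R$ and initial error at most $H$, the number of calls needed to reach error $\varepsilon$ is
$$
\Theta\!\left(\min\Big\{\frac Rt\sqrt{\log\frac H\varepsilon},\ \frac{R^2}{t^2}\Big\}+\sqrt{\frac{LR^2}{\varepsilon}}+\frac{Lt^2}{\varepsilon}\right).
$$
Under quadratic growth with constant $\alpha$, it is
$$
\Theta\!\left(\frac1t\sqrt{\frac H\alpha}+\sqrt{\frac L\alpha}\,\log\frac H\varepsilon+\frac{Lt^2}{\varepsilon}\right).
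$$
Both formulas hold for every $t>0$, with absolute constants. In particular, Nesterov's accelerated rate is attainable without ever changing the radius, and we identify the interval of radii that permit it. The lower bounds apply to all deterministic methods whose ball centers and output are certified feasible, even if the objective is known completely. With $m$ preselected radii, the optimal dependence on accuracy under quadratic growth is $\varepsilon^{-1/(3m)}$.

## 1 Introduction

Let $f$ be smooth and convex on a nonempty closed convex set $\mathcal X\subseteq\mathbb R^d$. We study methods for
$$
\min_{x\in\mathcal X}f(x)
$$
that learn about $\mathcal X$ only from the *local linear minimization oracle*. Given a direction $g$, a center $x\in\mathcal X$ and a radius $t$, it returns a point of
$$
\operatorname*{arg\,min}_{z\in\mathcal X\cap\mathbb B(x,t)}\langle g,z\rangle, \tag{1}
$$
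where $\mathbb B(x,t)$ is the closed Euclidean ball. This subproblem goes back to Ferris and Zavriev (1996) and is the basic operation of BroxGD (Richtárik et al., 2026).

Kolzenburg and Richtárik (2026) combine (1) with a short step and an adaptive radius, and prove linear convergence under quadratic growth. They also examine the same step with a constant radius. Its error is $O(Lt^2/k)$, and it admits no geometric bound that is uniform over starting points.

These two facts describe one update rule. They do not tell us which losses are due to the rule and which are forced by the oracle. A method that may vary $t$ can approximate a projection by searching over the radius. A fixed radius removes that option: it may be too small to move quickly, or too large to resolve the set near a solution. This leads to our question.

> How many calls to (1) are necessary and sufficient when every call must use the same radius $t$?

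### 1.1 Contributions

We answer the question up to absolute constants, simultaneously in all parameters.

1. **The complexity for convex objectives.** Theorem 3.1 gives the first formula of the abstract. Its three terms are the costs of travelling through an unknown set, of overcoming curvature, and of resolving details smaller than the ball. The factor $\sqrt{\log(H/\varepsilon)}$ is unavoidable even for linear objectives.

2. **The complexity under quadratic growth.** Theorem 3.2 gives the second formula. It shows that two features of the fixed-radius short-step bound, its initialization phase and its $Lt^2/k$ tail, are shared by every method. The term proportional to $L/\alpha$ can be reduced to one proportional to $\sqrt{L/\alpha}$, and no further.

3. **Acceleration at a constant radius.** Put $N=\sqrt{LR^2/\varepsilon}$ and take $H=LR^2$. Then $O(N)$ calls suffice precisely when $R\sqrt{\log N}/N\lesssim t\lesssim R/\sqrt N$ (Corollary 4.1). Our algorithm reaches the smaller radii in this interval by working on a moving, dilated copy of $\mathcal X$.

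4. **Several radii.** Under quadratic growth, $m$ preselected radii give complexity of order $\varepsilon^{-1/(3m)}$, and this exponent is optimal (Theorem 4.2).

Our methods are given the parameters of the problem class. In this respect they need more input than the adaptive short-step method, which uses only $L$.

### 1.2 Related work and oracle models

Table 1 lists the closest guarantees. To our knowledge, earlier work gives neither an accelerated rate for (1) at a constant radius nor matching bounds in $t$.

**Table 1.** Calls to (1) needed for error $\varepsilon$. Here $\kappa=L/\alpha$, $s=\sqrt{2H/\alpha}$, $J=\log(H/\varepsilon)$ and $N=\sqrt{LR^2/\varepsilon}$.

| Method | Class | Radius | Total calls |
|---|---|---|---|
| BroxGD (Richtárik et al., 2026, Thm. 3.2) | Convex | Fixed, of order $\sqrt{\varepsilon/L}$ | $O(N^2)$ |
| **Theorem 3.1** | Convex | Any fixed $t$ | $\Theta\big(\frac Rt\min\{\sqrt J,\frac Rt\}+N+\frac{Lt^2}\varepsilon\big)$ |
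| Short step (Kolzenburg and Richtárik, 2026, Thm. 4.3)$^{(a)}$ | Quadratic growth | Any fixed $t$ | $O\big(\frac st+\kappa J+\frac{Lt^2}\varepsilon\big)$ |
| **Theorem 3.2** | Quadratic growth | Any fixed $t$ | $\Theta\big(\frac st+\sqrt\kappa J+\frac{Lt^2}\varepsilon\big)$ |

(a) Obtained by summing the recurrence in that theorem.

**Local linear oracles.** The radius $R/\sqrt K$ gives BroxGD a best-iterate error of $LR^2/(2K)$ after $K$ calls. Qian and Richtárik (2026) extend this bound to composite problems. Theorem 3.1 obtains $O(LR^2/K^2)$ from the same radius and budget. Constant radii in general norms are studied by Kovalev (2025) and Richtárik and Qian (2026), with unaccelerated rates. Garber and Hazan (2016) obtain linear convergence from a relaxed local oracle and shrinking radii.

**Global linear oracles and ball oracles.** When the ball covers $\mathcal X$, (1) is the Frank–Wolfe oracle. Our $Lt^2/\varepsilon$ lower bound adapts the sparsity argument for that oracle (Jaggi, 2013; Lan, 2013). Conditional gradient sliding (Lan and Zhou, 2016) accelerates the number of gradients, but not the number of linear minimizations. Carmon et al. (2020) accelerate an oracle that minimizes $f$ itself over a ball with an arbitrary center. In (1) the center must be feasible, which is the source of our travel term.

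**Algorithmic ingredients.** We use the accelerated template of Auslander and Teboulle (2006) and an extragradient update in the style of Solodov and Svaiter (1999). Steps with too little weight are handled by the momentum damping of Carmon et al. (2022). Our path-length estimate follows the velocity estimate of Chambolle and Dossal (2015). Contracted copies of $\mathcal X$ appear in Richtárik and Tovmasyan (2026); we use enlarged ones.

**Other lower-bound ingredients.** The curvature bound uses a chain quadratic (Nesterov, 2004), split between two oracles as in Woodworth and Srebro (2016). The travel bound uses a resisting oracle in the sense of Nemirovski and Yudin (1983). A square root of a logarithm also occurs in the path length of gradient descent on quadratics (Gupta et al., 2021).

## 2 Algorithm and assumptions

We first fix the oracle model. We then describe the two operations from which the algorithm is assembled.

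### 2.1 Problem and oracle

The objective is differentiable near $\mathcal X$, convex on $\mathcal X$, and satisfies
$$
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2\qquad(x,y\in\mathcal X). \tag{2}
$$
Its minimum $f_\star$ is attained on a set $\mathcal X_\star\neq\emptyset$. A point $x_0\in\mathcal X$ is given, and $x_\star$ denotes the minimizer nearest to it. We consider two classes of instances, both with $f(x_0)-f_\star\le H$.

- In $\mathcal C(L,R,H)$, we have $\|x_0-x_\star\|\le R$. The value $H=\infty$ is allowed.
- In $\mathcal Q(L,\alpha,H)$, we have $0<\alpha\le L$ and $f(x)-f_\star\ge\frac\alpha2\operatorname{dist}(x,\mathcal X_\star)^2$ on $\mathcal X$.

A *method* is a deterministic procedure that knows the class parameters, has unrestricted access to $f$, and calls (1) with arbitrary directions. Each center, and the output, must lie in the convex hull of $x_0$ and the answers received so far. These are exactly the points certified feasible by the answers, because the hull itself is a feasible set consistent with all of them.

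Let $\mathcal N_{\mathcal C}(t,\varepsilon)$ and $\mathcal N_{\mathcal Q}(t,\varepsilon)$ be the least numbers of calls of radius $t$ with which a method can guarantee objective error at most $\varepsilon$ on the respective class. The guarantee must hold in every dimension and for every choice of minimizers in (1).

Unrestricted access to $f$ only strengthens the lower bounds. Our algorithms use no function values and at most one gradient per call, always at a feasible point.

### 2.2 Recovering the multiplier

Let $Y$ be closed and convex, let $v\in Y$, and let $z$ minimize $\langle g,\cdot\rangle$ over $Y\cap\mathbb B(v,T)$. The center is a Slater point for the ball constraint. Hence there is $\lambda\ge0$ with
$$
\langle g+\lambda(z-v),z-u\rangle\le0\quad(u\in Y),\qquad \lambda\,(T-\|z-v\|)=0. \tag{3}
$$
Taking $u=v$ shows that $\lambda\le\|g\|/T$. The oracle does not report $\lambda$. A second call, with the same radius and a shifted center, provides a substitute.

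**Lemma 2.1 (Two-call multiplier).** *Let $\xi>0$. At most two local calls on $Y$ with radius $T$, centered on the segment $[v,z]$, produce $z$ and a number $\lambda\in[0,\|g\|/T]$ such that $\lambda(T-\|z-v\|)=0$ and*
$$
\langle g+\lambda(z-v),z-u\rangle\le\xi\,(T+\|z-u\|)\qquad(u\in Y). \tag{4}
$$

Using this $\lambda$, define $\mathsf{Step}(Y,v,g,\xi)=(z,\sigma,v')$ by
$$
\sigma=\frac1{\max\{1,\lambda\}},\qquad v'=v+\sigma\lambda(z-v)\in[v,z].
$$
We call the step *damped* if $\sigma<1$. We write $\chi=1$ for a damped step and $\chi=0$ otherwise.

**Lemma 2.2 (Step inequality).** *For all $u\in Y$,*
$$
\sigma\langle g,z-u\rangle\le\tfrac12\|v-u\|^2-\tfrac12\|v'-u\|^2-\tfrac\chi2T^2+\xi\,(2T+\|v-u\|). \tag{5}
$$
*If $\|g\|\le T$, the step is not damped.*

Thus a step either gives $g$ its full weight or gains an additional $T^2/2$ in (5).

### 2.3 Dilating the feasible set

For a budget of $K$ iterations, the analysis needs a radius $T$ of order at least $R/\sqrt K$. The available radius may be much smaller. Given $T\ge t$ and $x\in\mathcal X$, put
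$$
\beta=\frac tT,\qquad \mathcal X(x)=x+\frac1\beta(\mathcal X-x)\supseteq\mathcal X .
$$
The map $\phi_x(v)=x+\beta(v-x)$ sends $\mathcal X(x)\cap\mathbb B(v,T)$ onto $\mathcal X\cap\mathbb B(\phi_x(v),t)$. A call of radius $T$ on $\mathcal X(x)$ is therefore a single call of radius $t$ on $\mathcal X$.

The algorithm keeps a feasible point $x_k$ and an auxiliary point $v_k\in\mathcal X(x_k)$, which may be infeasible. When $x_k$ moves, the dilated set moves the opposite way:
$$
\mathcal X(x_{k+1})=\mathcal X(x_k)-p_k,\qquad p_k=(\beta^{-1}-1)(x_{k+1}-x_k).
$$
We translate the auxiliary point along with the set, and then use a second $\mathsf{Step}$ to push it back.

---

**Algorithm 1.** Accelerated BroxGD with a fixed radius

**Input:** $x_0\in\mathcal X$, positive finite $L,R,H,t$, and an iteration budget $K$.

Set $T=\max\{t,\,5R/\sqrt K\}$, $\beta=t/T$, $v_0=x_0$ and $A_0=KT^2/(25H)$.

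For $k=0,\dots,K-1$:

1. Set
$$
\theta_k=\min\Big\{\frac1{2\sqrt{LA_k}},\ \frac{t}{8(\|v_k-x_k\|+T)}\Big\},\qquad
\xi_k=\frac{T^2/32}{4T+R+\|v_k-x_0\|+\|v_k-x_k\|}.
$$
2. Set $y_k=x_k+\theta_k(v_k-x_k)$ and $g_k=\theta_kA_k\nabla f(y_k)$.
3. Compute $(z_k,\sigma_k,v_k')=\mathsf{Step}(\mathcal X(x_k),v_k,g_k,\xi_k)$.
4. Set $A_{k+1}=(1+\sigma_k\theta_k/2)A_k$, $\ \tau_k=\sigma_k\theta_kA_k/A_{k+1}$ and $x_{k+1}=x_k+\tau_k(z_k-x_k)$.
5. Let $v_{k+1}$ be the third output of $\mathsf{Step}(\mathcal X(x_{k+1}),\,v_k'-p_k,\,-p_k,\,\xi_k)$.

**Output:** $x_K$.

---

An iteration costs one gradient and at most four calls to (1), all with radius $t$.

## 3 Complexity with a fixed radius

Write $J=\log(H/\varepsilon)$, where $\log$ is the natural logarithm. All constants hidden by $O$, $\Omega$, $\Theta$ and $\lesssim$ are absolute. We begin with the two theorems and then give the statements on which they rest. The proofs are in the appendices.

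**Theorem 3.1 (Convex objectives).** *For all $t>0$ and $0<\varepsilon\le\min\{H,LR^2\}/32$,*
$$
\mathcal N_{\mathcal C}(t,\varepsilon)=\Theta\!\left(\frac Rt\min\Big\{\sqrt J,\frac Rt\Big\}+\sqrt{\frac{LR^2}\varepsilon}+\frac{Lt^2}\varepsilon\right).
$$

**Theorem 3.2 (Quadratic growth).** *Let $\kappa=L/\alpha$ and $s=\sqrt{2H/\alpha}$. For all $t>0$ and $0<\varepsilon\le H/32$,*
$$
\mathcal N_{\mathcal Q}(t,\varepsilon)=\Theta\!\left(\frac st+\sqrt\kappa\,J+\frac{Lt^2}\varepsilon\right).
$$
*The lower bound already holds for $\alpha$-strongly convex quadratics.*

For $H=\infty$, Theorem 3.1 reduces to $\Theta(R^2/t^2+Lt^2/\varepsilon)$, since the middle term is the geometric mean of these two.

### 3.1 Potential and path length

For Algorithm 1, define
$$
\Delta_k=f(x_k)-f_\star,\qquad
\Phi_k=A_k\Delta_k+\tfrac14\|v_k-x_\star\|^2+\tfrac14\|v_k-x_k\|^2 .
$$
Let $\chi_k$ indicate whether the step in line 3 is damped.

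**Lemma 3.3 (Potential inequality).** *On $\mathcal C(L,R,H)$, Algorithm 1 is a method in the sense of Section 2.1, every $y_k$ is feasible, and*
$$
\Phi_{k+1}\le\Phi_k+\Big(\frac38-\frac{\chi_k}2\Big)T^2-\frac{\tau_k}5\|z_k-x_k\|^2. \tag{6}
$$

The middle term forces a constant fraction of the iterations to be undamped. The last term controls the length of the path $(x_k)$ and produces the factor $\sqrt J$.

**Proposition 3.4 (Iteration bound).** *There is an absolute constant $C$ such that Algorithm 1 satisfies $\Delta_K\le\varepsilon$ on $\mathcal C(L,R,H)$ whenever $32\varepsilon\le H<\infty$ and*
$$
K\ge C\Lambda,\qquad \Lambda=J+\frac Rt\sqrt J+\sqrt{\frac{LR^2}\varepsilon}+\frac{Lt^2}\varepsilon .
$$

When $J>R^2/t^2$, we first reduce the initial error by ordinary BroxGD steps.

**Lemma 3.5 (Initialization).** *Let $R'=3R+t$. On $\mathcal C(L,R,\infty)$, at most $R^2/t^2+1$ calls produce a point $x'$ with $\|x'-x_\star\|\le R'$ and $f(x')-f_\star\le LtR'$.*

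### 3.2 Three obstructions

Each term of the complexity has its own hard instance. In all three, the objective is fixed before the first call.

**Lemma 3.6 (Travel).** *Let $n\ge1$ be an integer and let $H<\infty$. Suppose a method makes at most $n\lfloor R/(2t\sqrt{n+1})\rfloor$ calls, with radii at most $t$. Then its error is at least $2^{-n}H$ on some linear program in $\mathcal C(L,R,H)$.*

The method must cover a distance of order $R/\sqrt n$ in each of $n$ orthogonal directions. It learns each direction only after travelling along the previous one.

**Lemma 3.7 (Curvature).** *Let $0<\mu<L$. A method with arbitrary radii that reaches error $\varepsilon$ on all $\mu$-strongly convex quadratic instances in $\mathcal Q(L,\mu,H)$ needs at least*
$$
\frac{\sqrt{L/\mu}-1}4\,\log\frac H{2\varepsilon}
$$
*calls.*

**Lemma 3.8 (Resolution).** *Let $r>0$ and let $K\ge1$ be an integer. There is an instance with $f(x)=\frac L2\|x-x_\star\|^2$ and $\|x_0-x_\star\|=r$ that has the following property. For a suitable choice of oracle answers, every method making at most $K$ calls, none with radius in*
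$$
\Big(\frac r{5K},\ 2r\sqrt K\Big),
$$
*has error greater than $Lr^2/8$.*

## 4 The choice and number of radii

We now use the two theorems to compare radii, and to measure the benefit of having more than one.

### 4.1 Radii that permit acceleration

Let $N=\sqrt{LR^2/\varepsilon}$. The lower bound $\Omega(N)$ in Theorem 3.1 comes from Lemma 3.7, so it holds even for freely varying radii.

**Corollary 4.1 (Acceleration interval).** *Under the assumptions of Theorem 3.1, $\mathcal N_{\mathcal C}(t,\varepsilon)=O(N)$ if and only if*
$$
\frac RN\sqrt{\min\{J,N\}}\ \lesssim\ t\ \lesssim\ \frac R{\sqrt N}.
$$

**Proof.** The third term in Theorem 3.1 equals $N^2t^2/R^2$. It is $O(N)$ exactly when $t\lesssim R/\sqrt N$. The first term is $O(N)$ exactly when $t\gtrsim\min\{R\sqrt J/N,\,R/\sqrt N\}$. ∎

The interval always contains $R/\sqrt N$. For a prescribed accuracy on the convex class, the freedom to change the radius is therefore worth at most a constant factor.

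### 4.2 Finitely many radii

Under quadratic growth, additional radii do help. Let $\mathcal N^{(m)}_{\mathcal Q}(\varepsilon)$ be the complexity when a method selects $m$ radii from $L,\alpha,H,\varepsilon$ and may then switch among them at will.

**Theorem 4.2 (Several radii).** *For $m\ge1$ and $0<\varepsilon\le H/32$,*
$$
\frac15\Big(\frac H{4\varepsilon}\Big)^{\frac1{3m}}\le\mathcal N^{(m)}_{\mathcal Q}(\varepsilon)
=O\!\left(m\,\kappa^{1/3}\Big(\frac H\varepsilon\Big)^{\frac1{3m}}+\sqrt\kappa\,J\right).
$$

No method with a bounded number of preselected radii thus has complexity logarithmic in $1/\varepsilon$. On the other hand, $m=\lceil2J/\log(4\kappa)\rceil$ gives $(H/\varepsilon)^{1/m}\le2\sqrt\kappa$, and hence $O(\sqrt\kappa J)$ calls. For $\kappa\ge4$, this is optimal among all radius rules by Lemma 3.7. The lower bound in Theorem 4.2 shows that this complexity requires $m=\Omega(J/\log(\kappa J))$.

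## 5 Conclusion

Fixing the radius of the local linear oracle adds two costs to the accelerated complexity: one for travel and one for resolution. We determined both up to absolute constants, for convex objectives and under quadratic growth. For convex objectives, both costs are absorbed by the accelerated term on a whole interval of radii.

The results concern exact answers, deterministic methods and unrestricted dimension. The constants in the upper bounds are large, and we make no claim about running time. Lemma 2.1 uses a small finite difference, which can be skipped when the subproblem solver reports its multiplier. It remains open whether the same bounds hold without knowledge of $R$, $H$ or $\alpha$. The sharp dependence on $\kappa$ and $m$ in Theorem 4.2 is also open.

## Appendix A. Proofs of the upper bounds

### A.1 The multiplier and the step

**Proof of Lemma 2.1.** Call the oracle at $v$ to obtain $z$. Put $d=z-v$, and let $\lambda_0$ satisfy (3). If $g=0$ or $\|d\|<T$, then $\lambda=0$ satisfies (3), and we return it.

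Otherwise set $h=\min\{1/2,\ \xi^2/(2\|g\|^2)\}$. Call the oracle at $v+hd$ with the same direction. Let $z_1$ be the answer, let $\lambda_1$ be its multiplier in (3), and write
$$
e=z_1-z,\qquad d_1=z_1-(v+hd)=(1-h)d+e,\qquad \rho=-\langle g,e\rangle .
$$
The point $z$ lies in the interior of the second ball, so $\rho\ge0$. If $\rho=0$, then $z$ solves the second subproblem with the ball constraint inactive. It therefore minimizes $\langle g,\cdot\rangle$ on $Y$, and we again return $\lambda=0$.

Suppose $\rho>0$. Apply (3) to the first call with $u=z_1$ and to the second with $u=z$. This gives
$$
\rho\le\lambda_0\langle d,e\rangle,\qquad \lambda_1\langle d_1,e\rangle\le\rho .
$$
Hence $\langle d,e\rangle>0$ and $\langle d_1,e\rangle\ge(1-h)\langle d,e\rangle>0$. We return the computable number
$$
\lambda=\frac\rho{\langle d,e\rangle}\in[(1-h)\lambda_1,\ \lambda_0].
$$
In particular, $\lambda\le\|g\|/T$.

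The left side of (4) is affine in $\lambda$, so it suffices to check the two endpoints of this interval. At $\lambda_0$, (4) follows from (3). For the other endpoint, note that
$$
T^2\ge\|d_1\|^2\ge(1-h)^2T^2+\|e\|^2,
$$
so $\|e\|\le\sqrt{2h}\,T\le\xi T/\|g\|$. Using (3) for the second call, together with $\lambda_1\le\|g\|/T$, we obtain
$$
\begin{aligned}
\langle g+(1-h)\lambda_1d,\,z-u\rangle
&=\langle g+\lambda_1d_1,z_1-u\rangle+\rho-\lambda_1\langle d_1,e\rangle-\lambda_1\langle e,z-u\rangle\\
&\le\|g\|\|e\|+\frac{\|g\|\|e\|}T\|z-u\|\\
&\le\xi(T+\|z-u\|). \qquad ∎
\end{aligned}
$$

**Proof of Lemma 2.2.** Multiply (4) by $\sigma\le1$. Since $\sigma\lambda(z-v)=v'-v$ and $\|z-u\|\le T+\|v-u\|$,
$$
\sigma\langle g,z-u\rangle\le\langle v-v',z-u\rangle+\xi(2T+\|v-u\|).
$$
Expanding the squares gives
$$
2\langle v-v',z-u\rangle=\|v-u\|^2-\|v'-u\|^2-\big(\|z-v\|^2-\|z-v'\|^2\big).
$$
The last bracket is nonnegative because $v'\in[v,z]$. In a damped step we have $\lambda>1$, so $v'=z$, $\|z-v\|=T$, and the bracket equals $T^2$. This proves (5). Finally, $\|g\|\le T$ implies $\lambda\le1$. ∎

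### A.2 The potential inequality

**Proof of Lemma 3.3.** We omit the index $k$ and mark the index $k+1$ by a superscript $+$. From $\|z-x\|\le\|v-x\|+T$ and the definitions in Algorithm 1,
$$
\tau\le\theta\le\frac\beta8\le\frac18,\qquad LA\theta^2\le\frac14,\qquad \|x^+-x\|\le\frac t8,\qquad \|p\|\le\frac T8, \tag{7}
$$
and
$$
A^+\tau=\sigma\theta A,\qquad A^+(1-\tau/2)=A. \tag{8}
$$

*Feasibility.* Assume inductively that $x$ and $\phi_x(v)$ lie in the hull of $x_0$ and the answers. Then $y\in[x,\phi_x(v)]$ is feasible. The point $\phi_x(z)$ is an oracle answer. The actual centers used in line 3, and the point $\phi_x(v')$, lie on $[\phi_x(v),\phi_x(z)]$.

Both $x^+$ and $\hat x=x+\theta(z-x)$ lie on $[x,\phi_x(z)]$, because $\tau\le\theta\le\beta$. Finally, $\phi_{x^+}(v'-p)=\phi_x(v')$. Line 5 therefore starts from a center in the hull, and the same segment argument covers its second center and $\phi_{x^+}(v^+)$.

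*The objective.* Let $\ell(u)=f(y)+\langle\nabla f(y),u-y\rangle$, so that $\ell\le f$ on $\mathcal X$. Since $\hat x-y=\theta(z-v)$, (2) gives
$$
f(\hat x)\le(1-\theta)f(x)+\theta\ell(z)+\tfrac12L\theta^2T^2 .
$$
As $x^+=(1-\tau/\theta)x+(\tau/\theta)\hat x$, convexity yields
$$
f(x^+)\le(1-\tau)f(x)+\tau\ell(z)+\tfrac12L\tau\theta T^2 .
$$
For $\bar u=(x+x_\star)/2$ we have $\ell(z)\le f_\star+\Delta/2+\langle\nabla f(y),z-\bar u\rangle$. Substitute this, subtract $f_\star$, and multiply by $A^+$. By (7) and (8),
$$
A^+\Delta^+\le A\Delta+\sigma\langle g,z-\bar u\rangle+\frac{T^2}8 .
$$
Now average (5) over $u\in\{x,x_\star\}\subseteq\mathcal X(x)$. For both points, the error term in (5) is at most $T^2/32$ by the choice of $\xi$. Hence
$$
A^+\Delta^++\tfrac14\|v'-x_\star\|^2+\tfrac14\|v'-x\|^2\le\Phi+\Big(\frac5{32}-\frac\chi2\Big)T^2. \tag{9}
$$

*Moving $x$.* Since $x^+=(1-\tau)x+\tau z$,
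$$
\|v'-x^+\|^2=(1-\tau)\|v'-x\|^2+\tau\|v'-z\|^2-\tau(1-\tau)\|z-x\|^2 .
$$
With $\tau\le1/8$ and $\|v'-z\|\le T$, this implies
$$
\tfrac14\|v'-x^+\|^2\le\tfrac14\|v'-x\|^2+\frac{T^2}{32}-\frac\tau5\|z-x\|^2. \tag{10}
$$

*Moving the dilated set.* Put $\tilde v=v'-p$, and let $\tilde z$ be the first output in line 5. That step is undamped by (7) and Lemma 2.2.

Let $u\in\{x^+,x_\star\}\subseteq\mathcal X(x^+)$. We have $\|\tilde v-v\|\le9T/8$ and $\|x^+-x\|\le T/8$, so again $\xi(2T+\|\tilde v-u\|)\le T^2/32$. Then (5), with direction $-p$, gives
$$
\begin{aligned}
\tfrac12\|v^+-u\|^2
&\le\tfrac12\|\tilde v-u\|^2+\langle p,\tilde v-u\rangle+\langle p,\tilde z-\tilde v\rangle+\frac{T^2}{32}\\
&\le\tfrac12\|v'-u\|^2+\frac{T^2}8+\frac{T^2}{32}.
\end{aligned}
$$
Average over the two choices of $u$, and add (9) and (10). The positive multiples of $T^2$ sum to $11T^2/32\le3T^2/8$, which proves (6). ∎

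### A.3 Counting iterations

**Proof of Proposition 3.4.** We take $C\ge1$, so $K\ge J$. Put
$$
B=T\sqrt K=\max\{t\sqrt K,\,5R\}.
$$
Then $\Phi_0\le B^2/25+R^2/4\le B^2/20$. Summing (6) gives
$$
\Phi_K+\frac{T^2}2\sum_k\chi_k+\frac15\sum_k\tau_k\|z_k-x_k\|^2\le\frac{17}{40}KT^2 .
$$
All three terms on the left are nonnegative. Consequently, at least $3K/20$ iterations are undamped, and
$$
A_K\Delta_K\le\frac{B^2}2,\qquad \sum_k\tau_k\|z_k-x_k\|^2\le3B^2. \tag{11}
$$

Suppose that $\Delta_K>\varepsilon$. Then $A_K<B^2/(2\varepsilon)$, so
$$
\frac{A_K}{A_0}<\frac{25H}{2\varepsilon}\le\Big(\frac H\varepsilon\Big)^2 .
$$
By (8), $A_k/A_{k+1}\le e^{-\tau_k/2}$. Therefore
$$
\sum_k\tau_k\le4J. \tag{12}
$$
We count the undamped iterations according to which entry attains the minimum defining $\theta_k$.

If $\theta_k=1/(2\sqrt{LA_k})$, then
$$
\sqrt{A_{k+1}}-\sqrt{A_k}=\sqrt{A_k}\Big(\sqrt{1+\theta_k/2}-1\Big)\ge\frac{\theta_k\sqrt{A_k}}5=\frac1{10\sqrt L}.
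$$
The sequence $(A_k)$ is increasing, so there are at most $10\sqrt{LA_K}\le8B\sqrt{L/\varepsilon}$ such iterations.

In every other undamped iteration, $t=8\theta_k(\|v_k-x_k\|+T)$ and $\theta_k\le\frac{17}{16}\tau_k$. Hence $t\le9\tau_k(\|z_k-x_k\|+2T)$. By Cauchy–Schwarz, (11) and (12), the number of these iterations is at most
$$
\frac9t\Big(\sqrt{12J}\,B+8JT\Big)\le\frac{104B\sqrt J}t .
$$
Here we used $JT=JB/\sqrt K\le B\sqrt J$.

Adding the two counts and using $B\le5R+t\sqrt K$, we find
$$
K\le700\,(5R+t\sqrt K)\Big(\sqrt{\frac L\varepsilon}+\frac{\sqrt J}t\Big)\le3500\Lambda+1400\sqrt{K\Lambda}.
$$
For $K\ge C\Lambda$, this implies $1\le3500/C+1400/\sqrt C$, which is false for a sufficiently large absolute constant $C$. ∎

### A.4 Initialization and restarts

The next proof uses the distance decrease of Richtárik et al. (2026, Theorems 3.1 and 3.2).

**Proof of Lemma 3.5.** Let $n=\lfloor R^2/t^2\rfloor+1$. For $k=0,\dots,n-1$, call (1) at $x_k$ with direction $\nabla f(x_k)$. Denote the answer by $z_k$ and put $G_k=\langle\nabla f(x_k),x_k-z_k\rangle$. Return $x_k$ if
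$$
G_k<Lt^2\qquad\text{or}\qquad\|z_k-x_0\|>2R+t .
$$
Otherwise set $x_{k+1}=z_k$. If neither test ever holds, return $x_n$.

Every iterate lies within $2R+t$ of $x_0$, and hence within $R'$ of $x_\star$. By (2), accepted steps decrease $f$.

Suppose the first test stops the run. Comparing $z_k$ with $x_k+(t/R')(x_\star-x_k)$ gives $G_k\ge(t/R')(f(x_k)-f_\star)$. The error is therefore at most $LtR'$.

Now suppose the first test never holds. Call an index *good* if $\langle\nabla f(x_k),z_k-x_\star\rangle\le0$. At a good index, (2) and convexity give $f(z_k)\le f_\star+Lt^2/2$.

At any other index, (3) with $u=x_\star$ forces $\lambda>0$, $\|z_k-x_k\|=t$ and $\langle z_k-x_k,z_k-x_\star\rangle<0$. Thus
$$
\|z_k-x_\star\|^2\le\|x_k-x_\star\|^2-t^2 .
$$
Up to and including the first good index, we therefore have $\|x_k-x_\star\|\le R$, and the second test cannot hold. Since $nt^2>R^2$, a good index occurs and its step is accepted. By monotonicity, the final error is at most $Lt^2/2\le LtR'$. ∎

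**Proof of the upper bound in Theorem 3.1.** If $J\le R^2/t^2$, then $J\le(R/t)\sqrt J$, and Proposition 3.4 gives the claim.

Otherwise apply Lemma 3.5. Then run Algorithm 1 from $x'$ with parameters $R'$ and $H'=\max\{LtR',32\varepsilon\}$. For $J'=\log(H'/\varepsilon)$, we have
$$
J'\le4+\frac{R'}t+\frac{Lt^2}\varepsilon,\qquad
\frac{R'}t\sqrt{J'}\le\frac{R'^2}{t^2}+J',\qquad
\sqrt{\frac{LR'^2}\varepsilon}\le\frac{R'^2}{t^2}+\frac{Lt^2}\varepsilon .
$$
The total is $O(1+R^2/t^2+Lt^2/\varepsilon)$. The constant term is absorbed because $LR^2/\varepsilon\ge32$. ∎

**Proof of the upper bound in Theorem 3.2.** Put $H_i=32^{-i}H$ and $R_i=\sqrt{2H_i/\alpha}$. A point with error at most $H_i$ is within $R_i$ of $\mathcal X_\star$. Started from that point, Algorithm 1 reaches error $H_{i+1}$ in
$$
O\Big(\frac{R_i}t+\sqrt\kappa+\frac{Lt^2}{H_{i+1}}\Big)
$$
calls, by Proposition 3.4. Sum over $0\le i<\lceil J/\log32\rceil$. The first and third terms form geometric series, and the last target exceeds $\varepsilon/32$. The total is $O(s/t+\sqrt\kappa J+Lt^2/\varepsilon)$. ∎

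## Appendix B. Lower bounds and several radii

A method that stops early may be padded with arbitrary calls. We therefore assume that it uses its whole budget.

### B.1 Travel

**Proof of Lemma 3.6.** Put $r=R/\sqrt{n+1}$ and $b=\lfloor r/(2t)\rfloor$, and work in dimension $nb+n+1$. Fix a unit vector $e_0$ and let
$$
f(x)=\frac Hr\langle e_0,x\rangle,\qquad x_0=re_0 .
$$
Divide the calls into $n$ stages of $b$ calls. At the start of stage $j$, choose a unit vector $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to all earlier answers. During that stage, answer according to
$$
\mathcal X_j=\big\{x:\ \langle e_0,x\rangle\ge0,\quad \langle e_0,x\rangle\ge2^{1-i}\big(r-\langle e_i,x\rangle\big)\ \text{ for }1\le i\le j\big\}.
$$
These sets are nested and contain $x_0$.

At the start of stage $j$, the functional $\langle e_j,\cdot\rangle$ vanishes on the hull of $x_0$ and the answers. Each call raises its maximum over the hull by at most $t$. Every answer $z$ in stage $j$ thus has $\langle e_j,z\rangle\le bt\le r/2$. The $j$th constraint then gives
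$$
\langle e_0,z\rangle\ge2^{-j}r. \tag{13}
$$

For $i>j$, we have $\langle e_i,z\rangle=0$ and $2^{1-i}r\le2^{-j}r$. So $z$ also satisfies every later constraint. It follows that all answers and centers belong to $\mathcal X=\mathcal X_n$. Since $\mathcal X\subseteq\mathcal X_j$, each answer is a valid oracle output for $\mathcal X$.

The point $r(e_1+\dots+e_n)$ is feasible, has objective value $0=f_\star$, and is at distance $R$ from $x_0$. Also $f(x_0)=H$, so the instance belongs to $\mathcal C(L,R,H)$. By (13), every point of the final hull has objective value at least $2^{-n}H$. ∎

### B.2 Curvature

**Proof of Lemma 3.7.** Let $K$ be the number of calls, and put
$$
q=\frac{\sqrt{L/\mu}-1}{\sqrt{L/\mu}+1}.
$$

*A chain quadratic.* On $\ell^2$, define
$$
F(c)=Q(c)-\gamma c_1,\qquad Q(c)=\sum_{i\ge1}\Big[\frac{L-\mu}8(c_i-c_{i+1})^2+\frac\mu2c_i^2\Big].
$$
Since $q+1/q=2+4\mu/(L-\mu)$, a geometric sequence with ratio $q$ satisfies the stationarity equations for all $i\ge2$. The equation for $i=1$ fixes its scale. The minimizer $c^\star$ is therefore geometric with ratio $q$. Choose $\gamma$ so that $Q(c^\star)=H$.

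We have $F(c)-F(c^\star)=Q(c-c^\star)$. If $c_i=0$ for all $i>K$, keeping only the summands with $i>K$ gives
$$
F(c)-F(c^\star)\ge q^{2K}H .
$$
By continuity, there is $M>K$ such that the minimum of $F$ over sequences supported on $\{1,\dots,M\}$ is less than $F(c^\star)+q^{2K}H/2$.

*The instance.* Let $n=M+2K+1$ and write $x=(a,b)\in\mathbb R^n\times\mathbb R^n$. Fix a unit vector $e_0\in\mathbb R^n$. Set $x_0=0$ and
$$
f(a,b)=\frac{L-\mu}2\big\|a-\langle e_0,a\rangle e_0\big\|^2+\frac\mu2\|x\|^2+2\gamma\langle e_0,a\rangle .
$$
This function is $L$-smooth and $\mu$-strongly convex.

For orthonormal $e_0,\dots,e_M$, the vectors
$$
w_i=\tfrac12(e_i-e_{i-1},\ e_i+e_{i-1}),\qquad 1\le i\le M,
$$
are orthonormal. Let $\mathcal X$ be their span. Substitution gives $f(\sum_ic_iw_i)=F(c)$, where $c_i=0$ for $i>M$. In particular, the initial error is at most $H$.

*The answers.* After receiving the $j$th direction $g_j$, choose $e_j$ orthogonal to $e_0,\dots,e_{j-1}$ and to both components of $g_1,\dots,g_j$. After the last call, choose the remaining $e_i$ in the same way, orthogonal to the components of all directions.

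Then $g_j\perp w_i$ for $i>j$. The projection $\bar g_j$ of $g_j$ onto $\mathcal X$ therefore lies in $\operatorname{span}\{w_1,\dots,w_j\}$ and is determined at the time of the call. For center $x$ and radius $t_j$, return $x-t_j\bar g_j/\|\bar g_j\|$, or $x$ if $\bar g_j=0$. These are valid answers for $\mathcal X$.

By induction, the output lies in $\operatorname{span}\{w_1,\dots,w_K\}$, so its error exceeds $q^{2K}H/2$. Success thus requires $2K\log(1/q)>\log(H/(2\varepsilon))$. The claim follows from $\log(1/q)\le2/(\sqrt{L/\mu}-1)$. ∎

### B.3 Resolution

**Proof of Lemma 3.8.** Let $n=2K$, and let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$. Take
$$
\mathcal X=\operatorname{conv}\{0,\ r\sqrt n\,e_1,\dots,r\sqrt n\,e_n\},\qquad x_0=0,\qquad x_\star=\frac r{\sqrt n}\sum_ie_i\in\mathcal X .
$$
The diameter of $\mathcal X$ is $2r\sqrt K$. A call with at least this radius minimizes over all of $\mathcal X$, and we let it return a vertex. Any other call returns a point within $r/(5K)$ of its center.

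Let $E$ be the span of the vertices returned by the calls of the first kind. It is a coordinate subspace of dimension at most $K$, so $\operatorname{dist}(x_\star,E)\ge r/\sqrt2$. The distance to $E$ is a convex function, and each call raises its maximum over the hull by at most $r/(5K)$.

The output is therefore within $r/5$ of $E$. Its distance from $x_\star$ is at least $r/\sqrt2-r/5>r/2$. ∎

### B.4 Completing the theorems

It suffices to bound the complexity below by a constant multiple of each term separately.

**Proof of the lower bound in Theorem 3.1.** Let $K=\mathcal N_{\mathcal C}(t,\varepsilon)$.

*Third term.* Use Lemma 3.8 with $r=\sqrt{8\varepsilon/L}\le R$. Its instances have initial error $4\varepsilon\le H$, so they belong to the class, and $K\ge1$. Success requires $t<2r\sqrt K$, that is, $K>Lt^2/(32\varepsilon)$.

*Second term.* Use Lemma 3.7 with error bound $4\varepsilon$ in place of $H$ and with $\mu=8\varepsilon/R^2\le L/4$. By strong convexity, the initial distance is at most $\sqrt{8\varepsilon/\mu}=R$. Hence
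$$
K\ge\frac{\log2}8\sqrt{\frac{LR^2}{8\varepsilon}} .
$$

*First term.* We may assume $H<\infty$, since the classes increase with $H$ and this term is constant for large $H$. If $R^2<8t^2$, the term is less than $8$, and $K\ge1$ suffices. Otherwise take
$$
n=\Big\lfloor\min\Big\{J,\frac{R^2}{8t^2}\Big\}\Big\rfloor\ge1 .
$$
Then $2^{-n}H>e^{-J}H=\varepsilon$ and $R/(2t\sqrt{n+1})\ge1$. Moreover, $n\ge\frac1{16}\min\{J,R^2/t^2\}$. Lemma 3.6 gives
$$
K>\frac{nR}{4t\sqrt{n+1}}\ge\frac{R\sqrt n}{4\sqrt2\,t}\ge\frac R{23t}\min\Big\{\sqrt J,\frac Rt\Big\}. \qquad ∎
$$

**Proof of the lower bound in Theorem 3.2.** Let $K=\mathcal N_{\mathcal Q}(t,\varepsilon)$. The instances of Lemma 3.8 are $L$-strongly convex, so $K>Lt^2/(32\varepsilon)$ as above.

For the first term, take $\mathcal X=\mathbb R$, $f(x)=\alpha x^2/2$ and $x_0=s$. After $K$ calls the output is at least $s-Kt$, whereas success requires it to be at most $s/2$. Thus $K\ge s/(2t)$.

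For $\kappa\ge4$, Lemma 3.7 with $\mu=\alpha$ gives $K\ge\sqrt\kappa J/10$. For $\kappa<4$, the middle term is dominated by the other two. Indeed, $(s/t)^2\,(Lt^2/\varepsilon)=2\kappa H/\varepsilon$, and therefore
$$
\max\Big\{\frac st,\frac{Lt^2}\varepsilon\Big\}\ge e^{J/3}\ge\frac J3 . \qquad ∎
$$

**Proof of Theorem 4.2.** For the upper bound, put
$$
\Gamma=\max\{32,(H/\varepsilon)^{1/m}\},\qquad H_i=\Gamma^{-i}H .
$$
Use $\lceil J/\log\Gamma\rceil\le m$ stages. Stage $i$ reduces the error bound from $H_i$ to $H_{i+1}$ with the single radius
$$
t_i=\sqrt{2H_i/\alpha}\;(\kappa\Gamma)^{-1/3}.
$$
By Theorem 3.2, it costs $O\big((\kappa\Gamma)^{1/3}+\sqrt\kappa\log\Gamma\big)$ calls. Summing, and using $\log\Gamma\le J$, proves the upper bound.

For the lower bound, suppose that $K$ calls suffice; as before, $K\ge1$. Define
$$
r_i=\sqrt{8\varepsilon/L}\;(10K^{3/2})^i,\qquad i=0,\dots,m .
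$$
The $m+1$ open intervals $(r_i/(5K),\,2r_i\sqrt K)$ are disjoint, so one of them contains none of the selected radii. On the corresponding instance of Lemma 3.8, the error exceeds $Lr_i^2/8\ge\varepsilon$.

That instance must therefore lie outside $\mathcal Q(L,\alpha,H)$. Since it is $L$-strongly convex, its initial error must exceed $H$:
$$
H<\frac{Lr_i^2}2\le4\varepsilon\,(100K^3)^m .
$$
Rearranging gives $K>\frac15\big(H/(4\varepsilon)\big)^{1/(3m)}$. ∎
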